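# Variable Ordering and the Width of Policy Diagrams for Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the policy tree of the `chance-alldifferent` constraint can be compressed by merging states, when it must still give a sound bound on the satisfaction probability of an assignment. We consider $n$ independent weights and an error $\varepsilon$ between an inverse polynomial in $n$ and a small constant. We first show that a prescribed variable order can require $\Omega(n/(\varepsilon\log n))$ states per layer, even for two-point distributions. This nearly matches the known upper bound $O(n/\varepsilon)$. We then show that for all two-point distributions a suitable order reduces the width to
$$(\sqrt n+n^{1/3}/\varepsilon)\,(\log n)^{O(1)},$$
which is optimal in the worst case up to the polylogarithmic factor. For rational data, the order and the diagrams can be found in randomized polynomial time. For $k$-point distributions with $k$ fixed, some instances need width $\Omega((n/\log n)^{(k-1)/(k+1)}/\varepsilon)$ in every order.

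## 1 Introduction

A solver that accepts a solution of a chance constraint, or prunes a branch because of one, needs a bound on a probability that errs in a known direction. In stochastic constraint programming such bounds are usually read from a policy tree, which lists the realizations of the random variables one stage at a time [7, 13]. The tree grows exponentially, so memory limits the instances that can be handled.

Cire, Coban, and van Hoeve [3] use such a tree to propagate `chance-alldifferent` and other flow-based constraints. Each node stores the weight accumulated so far and its probability. They observe that the current layer suffices to generate the next one, and that the variables may be taken in any order. They adopt the order in which the search fixes the variables, because it allows incremental updates.

In this work we ask what that choice costs. Suppose that nodes may be merged, provided the resulting bound is sound and within $\varepsilon$ of the true probability. *How many states per layer are needed, and how much can be saved by choosing the order?* We answer this question, up to polylogarithmic factors, for two-point distributions, which are those used in the experiments of [3]. We assume $n^{-A}\le\varepsilon\le\varepsilon_0$, where $A$ is any fixed integer and $\varepsilon_0$ is a small constant.

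Our contributions are threefold. First, we show that a prescribed order can force width $\Omega(n/(\varepsilon\log n))$. Thus no merging rule improves the known $O(n/\varepsilon)$ bound by more than a logarithmic factor. Second, we give an order, independent of the threshold, that achieves width $(\sqrt n+n^{1/3}/\varepsilon)(\log n)^{O(1)}$ for all two-point weights, and we show that both terms are necessary. In particular, the error can be lowered from a constant to $n^{-1/6}$ at only polylogarithmic cost in the worst-case width. Lastly, we show that the saving from reordering vanishes, in the exponent, as the number of realizations per weight grows.

## 2 Approximate Decision Diagrams and Related Work

A policy tree with merged nodes is an ordered decision diagram, or read-once branching program. Diagrams that accept a subset or a superset of the intended solutions are called *restricted* and *relaxed*, respectively [1]. Exact diagrams for a linear inequality can have size $2^{\Omega(\sqrt n)}$ in every order [8].

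The closest earlier result is due to Meka and Zuckerman [9, Lemma 2.7]. They show that every halfspace lies between two diagrams of width $2n/\varepsilon$, in any given order, whose acceptance probabilities differ by at most $\varepsilon$. Their method merges nodes by quantiles, and it was later used for counting knapsack solutions [5]. Cohen, Shimony, and Weiss [4] obtain one-sided deadline probabilities with $O(n/\varepsilon)$ states by trimming distributions. Their tightness example concerns their own procedure. We are not aware of an earlier polynomial improvement on $O(n/\varepsilon)$ for one-sided diagrams, or of a nearly matching lower bound for arbitrary merging rules. The low-weight approximators of Servedio [11] give width $O_\varepsilon(\sqrt n)$ under the uniform distribution, but they err in both directions and so give no sound bound.

One step of our construction is an inverse Littlewood–Offord statement. Its proof follows the Fourier and sumset method of Halász [6] and of Nguyen and Vu [10], and Tao [12] proves related results for measures on discrete groups. Chen et al. [2] recently used a split into a structured core and a few exceptional items to count knapsack solutions by a randomized algorithm. We use a similar split. Their work concerns the time needed to estimate a count, whereas ours concerns the width of a sound diagram.

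## 3 The Policy Diagram

The constraint `chance-alldifferent`$(X,W,t,\alpha)$ requires that $x_1,\dots,x_n$ take distinct values and that $\Pr(\sum_i W_{i,x_i}\le t)\ge\alpha$. The weights are independent and have finite support. We fix an assignment, write $W_i$ for $W_{i,x_i}$, and put $S=\sum_iW_i$. Any independent weights arise in this way, by taking $D(x_i)=\{i\}$. A *scenario* is a realization of $W_1,\dots,W_n$.

A *policy diagram* consists of an order of the weights and layers $0,\dots,n$ of nodes, with a single root in layer $0$. Each node in layer $i-1$ has one arc into layer $i$ for each realization of the $i$-th weight. Each node in layer $n$ either accepts or rejects. The *width* is the size of the largest layer.

The diagram is *restricted* if it accepts only scenarios with $S\le t$, and *relaxed* if it accepts all of them. Its *gap* is $|\Pr(S\le t)-\Pr(\text{accept})|$. The acceptance probability of a diagram of width $w$ is computed in one forward pass that stores $O(w)$ numbers. A restricted diagram can certify that the assignment is a solution, and a relaxed diagram that it is not.

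The two notions are symmetric. For $t'$ slightly above $t$, complementing a restricted diagram for $-S\le -t'$ gives a relaxed diagram for $S\le t$ with the same gap, and conversely. We therefore give all proofs for restricted diagrams. We number the weights in the order of the diagram and write $S_i=W_1+\dots+W_i$.

Given finite sets $Q_1,\dots,Q_n\subset\mathbb R$, their *rounding diagram* has nodes $Q_i\cup\{\infty\}$ in layer $i$. It starts from $V_0=0$, moves to the least node $V_i\ge V_{i-1}+W_i$, and accepts if $V_n\le t$.

**Lemma 1.** *Every rounding diagram is restricted. If, in some scenario, $u_0=0$ and the numbers $u_i\in Q_i$ satisfy $u_i\ge u_{i-1}+W_i$ for $i\le m$, then $V_m\le u_m$.*

*Proof.* By induction, $S_i\le V_i$ for all $i$, and $V_i\le u_i$ for $i\le m$. □

*Example 1.* Let $W_1,W_2,W_3$ be uniform on $\{0,3\}$, $\{0,4\}$, $\{0,2\}$, and let $t=5$. Then $\Pr(S\le t)=5/8$. The sets $Q_1=\{0,3\}$, $Q_2=\{0,4\}$, $Q_3=\{5\}$ merge the partial sums $3$ and $4$. Only the scenario $(3,0,2)$ is lost, so the gap is $1/8$. □

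Throughout, $A\ge1$ is a fixed integer and $n$ is sufficiently large. Constants may depend on $A$, and in Section 4 also on $k$. We write $\|x\|$ for the distance from $x$ to the nearest integer, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$.

## 4 Lower Bounds on the Width

We prove two theorems. Both hold for restricted and for relaxed diagrams of gap at most $\varepsilon$, where $n^{-A}\le\varepsilon\le\varepsilon_0$ and $\varepsilon_0>0$ depends only on $k$. In each instance the threshold is $t=\mathbb ES$, and the realizations of each weight are equally likely integers of size $n^{O(1)}$.

**Theorem 1.** *There are two-point weights for which every diagram in the order $1,\dots,n$ has width $\Omega(n/(\varepsilon\log n))$.*

**Theorem 2.** *(a) If all weights are uniform on $\{0,1\}$, every diagram has width $\Omega(\sqrt n)$.*

*(b) For each fixed $k\ge2$ there are weights with at most $k$ realizations for which every diagram, in every order, has width $\Omega\big((n/\log n)^{(k-1)/(k+1)}/\varepsilon\big)$.*

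Let $W_i$ be a uniformly chosen entry of $(0,a_{i1},\dots,a_{i,k-1})$, where $a_{ij}\in[1,2]$, shifted to have mean zero. Its variance lies between a positive constant and $1$. We allow any threshold with $|t|\le1$, so that the argument also covers relaxed diagrams.

Put $d_i(\xi)=\max_j\|\xi a_{ij}\|$. We call an index set $I$ *aperiodic* if
$$\sum_{i\in I}d_i(\xi)^2\ge C_0\log n\qquad\text{for all }\xi\in[1/4,\,n^{A+4}],$$
where $C_0$ is a large constant. Let $Z$ be an independent standard normal variable, and let $\kappa=n^{-A-3}$.

**Lemma 2.** *Let $I$ be aperiodic, let $m=|I|$, and let $p$ be the density of $\kappa Z+\sum_{i\in I}W_i$. Then $\sup p$ and $\int|p'|$ are $O(m^{-1/2})$. If $m\ge n/2$, then $p=\Omega(n^{-1/2})$ on $[-6\sqrt n,6\sqrt n]$. The implied constants depend only on $k$.*

*Proof.* Let $\varphi_i(\xi)=\mathbb E\,e(\xi W_i)$. Expanding $|\varphi_i|^2$ and using $|\sin\pi x|\ge2\|x\|$ gives $|\varphi_i(\xi)|\le\exp(-8d_i(\xi)^2/k^2)$. Also $|\varphi_i'(\xi)|=O(\min(1,|\xi|))$, since $W_i$ is bounded and centered. The characteristic function of $p$ is
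$$\Phi(\xi)=\exp(-2\pi^2\kappa^2\xi^2)\prod_{i\in I}\varphi_i(\xi).$$
For $|\xi|\le1/4$ we have $d_i(\xi)\ge|\xi|$. In that range, $|\Phi|\le\exp(-cm\xi^2)$ and $|\Phi'|=O(m|\xi|\exp(-cm\xi^2))$ for some $c>0$.

The range $|\xi|>1/4$ contributes $O(n^{-2})$ to each of the three integrals below. Up to $n^{A+4}$ this follows from aperiodicity, and beyond that from the Gaussian factor. Hence
$$\int|\Phi|=O(m^{-1/2}),\qquad\int|\xi\Phi|^2=O(m^{-3/2}),\qquad\int|(\xi\Phi)'|^2=O(m^{-1/2}).$$
The first estimate bounds $\sup p$. By Cauchy–Schwarz and Plancherel, the other two give
$$\Big(\int|p'|\Big)^2\le\pi\sqrt m\int(1+x^2/m)\,p'(x)^2\,dx=O(1/m).$$

Lastly, if $m\ge n/2$, the variance $\sigma^2$ of $p$ is $\Theta(n)$. By the central limit theorem and the bounds above, $\Phi(\xi/\sigma)\to\exp(-2\pi^2\xi^2)$ in $L^1$. So $\sigma p(\sigma x)$ converges uniformly to the standard normal density. □

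The next lemma is the core of the argument. A small gap limits the total amount by which a diagram overestimates the sum. A small total overestimate cannot keep the sum close to a small set of nodes.

**Lemma 3.** *Let $T\le n/4$, and suppose that every run of $T$ consecutive weights in the order of a restricted diagram is aperiodic. If the gap is at most $\varepsilon$, then the width is $w=\Omega(n/(\varepsilon T))$.*

*Proof.* We may assume $w\le n/\varepsilon$. Label each reachable node with the largest accumulated weight of a path that reaches it. Let $U_i$ be the label visited in layer $i$. Then $L_i=U_i-S_i$ depends only on $W_1,\dots,W_i$ and is nondecreasing in $i$. Acceptance implies $U_n\le t$.

We first bound $L_h$ for $h=\lfloor n/2\rfloor$. Let $\lambda=C_1\varepsilon\sqrt n$ for a large constant $C_1=C_1(k)$. We take $\varepsilon_0$ small enough that $\lambda\le\sqrt n$. Suppose that $|S_h|\le4\sqrt n$ and $L_h\ge\lambda$. If
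$$S-S_h\in(t-S_h-\lambda,\;t-S_h],$$
then $S\le t<U_n$, and the scenario is lost.

This event has conditional probability at least $c\lambda/\sqrt n$, for some $c=c(k)>0$. To see this, apply Lemma 2 to the middle third of the interval, and note that $\Pr(\kappa|Z|\ge\lambda/3)$ is exponentially small. Together with Chebyshev's inequality for $S_h$, we obtain
$$\Pr(L_h\ge\lambda)\le\frac1{32}+\frac1{cC_1}\le\frac14. \tag{1}$$

Put $L'_j=\min(L_j,\lambda)$ and $\ell_j=\mathbb E(L'_j-L'_{j-1})$, so that $\ell_j\ge0$ and $\sum_j\ell_j\le\lambda$. Fix $\rho>0$. For $n/4\le i\le h$, let
$$f_i(x)=\max\big(0,\;1-\operatorname{dist}(x,\text{labels of layer }i)/\rho\big),\qquad f_{j,i}(x)=\mathbb Ef_i(x+S_i-S_j).$$
By (1), $\mathbb Ef_i(S_i+L'_i)\ge3/4$. Telescoping in the manner of Lindeberg, and using independence, gives
$$\frac34\le\mathbb Ef_i(S_i)+\sum_{j=1}^i\mathbb E\big[f_{j,i}(S_j+L'_j)-f_{j,i}(S_j+L'_{j-1})\big]. \tag{2}$$

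Adding $\kappa Z$ to the argument of $f_i$ changes an expectation by at most $\kappa/\rho$. Since $0\le f_i\le1$ and $\int f_i\le w\rho$, Lemma 2 gives a constant $C=C(k)$ such that
$$\mathbb Ef_i(S_i)\le\frac{Cw\rho}{\sqrt n}+\frac\kappa\rho,\qquad |f_{j,i}(x)-f_{j,i}(y)|\le\frac{C|x-y|}{\sqrt{i-j}}+\frac{2\kappa}\rho\quad\text{if }i-j\ge T.$$
For $i-j<T$ we use only that $f_{j,i}$ is $1/\rho$-Lipschitz. Choose $\rho=\sqrt n/(8Cw)$. Then $n\kappa/\rho=o(1)$, and (2) yields
$$\frac12\le\sum_{i-T<j\le i}\frac{\ell_j}\rho+\sum_{j<i}\frac{C\ell_j}{\sqrt{i-j}}.$$
Summing over $n/4\le i\le h$ gives $n/10\le\lambda(T/\rho+2C\sqrt n)$. For small $\varepsilon_0$ we have $2C\lambda\sqrt n\le n/20$. Thus $n/20\le\lambda T/\rho=8CC_1\varepsilon Tw$. □

*Proof of Theorems 1 and 2(b).* Draw the $a_{ij}$ independently and uniformly from $[1,2]$. For a parameter $\beta$, take a grid of spacing $\beta/2$ in $[1/4,n^{A+4}]$. Call $i$ *flagged* at a grid point $\xi$ if $d_i(\xi)\le2\beta$. As $\Pr(\|\xi a_{ij}\|\le2\beta)\le4\beta(\xi+1)/\xi\le20\beta$, the indices are flagged independently, each with probability at most $(20\beta)^{k-1}$.

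Suppose a set $I$ of $T$ indices has at most $T/2$ flagged members at every grid point. Then $\sum_{i\in I}d_i(\xi)^2\ge T\beta^2/2$ on the whole interval. In both cases below, the grid has $n^{O(1)}$ points and $C$ is a constant large enough that $T\beta^2/2\ge2C_0\log n$.

For Theorem 1, take $k=2$, $\beta=1/320$ and $T=\lceil C\log n\rceil$. A given run of $T$ indices has more than $T/2$ flagged members at a given grid point with probability at most $2^T16^{-T/2}=2^{-T}$. By a union bound, all runs are aperiodic with probability $1-o(1)$.

For Theorem 2(b), take $\beta=C(\log n/n)^{1/(k+1)}$ and $T=\lceil4n(20\beta)^{k-1}\rceil$. By Chernoff's bound, with probability $1-o(1)$ no grid point has more than $T/2$ flagged indices in total. Then every set of $T$ indices is aperiodic, whatever the order.

Rounding the $a_{ij}$ to multiples of $n^{-A-6}$ changes each sum $\sum_id_i(\xi)^2$ by at most $1/n$. Lemma 3 therefore applies to the rounded weights, and we scale them to integers. □

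*Proof of Theorem 2(a).* We repeat the proof of Lemma 3 with weights $\pm1/2$ and $\lambda=\lceil C_1\varepsilon_0\sqrt n\rceil$. Now all $L'_j$ are integers, and (1) follows from the de Moivre–Laplace theorem. Let $f_i$ be the indicator of the labels of layer $i$.

The largest atom of a fair binomial with $m$ trials is $O((m+1)^{-1/2})$. By unimodality, this also bounds its total variation distance from its shift by one. Hence (2) gives
$$\frac34\le O(w/\sqrt n)+\sum_{j\le i}O\big(\ell_j/\sqrt{i-j+1}\big).$$
Averaging over $i$ gives $3/4\le O(w/\sqrt n)+O(\lambda/\sqrt n)$. For small $\varepsilon_0$ we conclude that $w=\Omega(\sqrt n)$. □

## 5 Constructing Narrow Diagrams

We now match Theorem 2 for $k=2$.

**Theorem 3.** *Let $n^{-A}\le\varepsilon<1$, and let each weight have at most two realizations, with arbitrary real values and probabilities. There is an order such that, for every $t$, there are restricted and relaxed diagrams in this order with gap at most $\varepsilon$ and width at most $(\sqrt n+n^{1/3}/\varepsilon)(\log n)^{O(1)}$.*

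Constants can be absorbed into $t$. We may thus write $W_i=a_iB_i$, where $a_i\ne0$ has either sign and $B_i$ is Bernoulli with mean $0<p_i\le1/2$. We put $\Lambda=\lceil(2A+10)\ln n\rceil$.

### 5.1 Rounding Based on Quantiles

We first adapt the quantile method of [9] so that its cost depends on the expected number of nonzero weights.

**Lemma 4.** *Let $\mu=\sum_{i>m}p_i$. There are sets $Q_{m+1},\dots,Q_n$ of size $O((1+\mu)/\varepsilon)$ such that, for any $Q_1,\dots,Q_m$,*
$$\Pr(V_n\le t)\ge\Pr\Big(V_m+\sum_{i>m}W_i\le t\Big)-\varepsilon.$$

*Proof.* Let $T_i=t-\sum_{j>i}W_j$. Split $m+1,\dots,n$ greedily into consecutive groups with $\sum p_i\le1/2$ in each. There are at most $4\mu+1$ groups.

For every $i$ in a group that starts at $h+1$, let $Q_i$ consist of the $j/M$ quantiles of $T_h$, for $j=1,\dots,M$. Each component of $\mathbb R\setminus Q_i$ contains $T_h$ with probability at most $1/M$. The event $B_{h+1}=\dots=B_i=0$ has probability at least $1/2$ and is independent of $T_i$. So each component contains $T_i$ with probability at most $2/M$.

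It follows that rounding $x$ up to the next node $x'$ lowers $\Pr(x\le T_i)$ by $\Pr(x\le T_i<x')\le2/M$. Rounding occurs only at the start of a group or when $B_i=1$, hence at most $5\mu+1$ times in expectation. Telescoping $\Pr(V_i\le T_i)$ from $i=m$ to $i=n$ shows that $M=\lceil2(5\mu+1)/\varepsilon\rceil$ suffices. □

If $Q_i$ is instead taken to be the quantiles of $T_i$ in every layer, the same telescoping gives the known $O(n/\varepsilon)$ bound for arbitrary distributions and any order.

### 5.2 Rounding Based on Drifting Lattices

Rounding to a fixed lattice of spacing $\delta$ may lose $\delta$ in every step. We instead give each weight its own lattice, on which it is represented exactly, and sort the weights so that the spacing changes slowly. A change of spacing costs an amount proportional to the distance from the origin of the lattice. We therefore move the origin close to the current sum once every $n^{2/3}$ steps.

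**Lemma 5.** *Let $X_i=a_i(B_i-p_i)$ for $i\le m\le n$, where $H\le|a_i|<2H$, and let $0<\delta\le H$. Order the indices so that*
$$\delta_i=|a_i|\big/\lceil|a_i|/\delta\rceil$$
*is nondecreasing. There are sets $G_1,\dots,G_m$, each with $O(1)$ points in any interval of length $\delta$, for which the following holds with probability at least $1-2m\exp(-\Lambda)$. For every $u_0\in\mathbb R$ there are $u_i\in G_i$ with*
$$u_i-u_{i-1}-X_i\ge0\quad\text{for all }i,\qquad\sum_{i=1}^m(u_i-u_{i-1}-X_i)=O(\delta n^{1/3}\sqrt\Lambda).$$

*Proof.* The number $q_i=a_i/\delta_i$ is an integer with $H/\delta\le|q_i|\le3H/\delta$. Moreover,
$$\delta/2\le\delta_i\le\delta,\qquad\delta-\delta_i\le\delta/|q_i|\le\delta^2/H. \tag{3}$$
Split the indices into blocks of length $b=\lceil n^{2/3}\rceil$, the last one possibly shorter. Put $D=H\lceil\sqrt{b\Lambda}\rceil$ and $z^*=6D/\delta$. In a block that starts at index $f$, define
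$$y=D\lfloor u_{f-1}/D\rfloor,\qquad z_{f-1}=\lceil(u_{f-1}-y)/\delta_f\rceil,$$
and for each $i$ in the block,
$$z_i=z_{i-1}+q_i(B_i-p_i),\qquad u_i=y+\delta_iz_i+(\delta_i-\delta_f)z^*. \tag{4}$$

We have $0\le z_{f-1}\le z^*/2$. By Hoeffding's inequality, $|z_i-z_{f-1}|\le z^*/2$ except with probability $2\exp(-2\Lambda)$, and this event does not depend on $u_0$. Assume that it holds for all $i$, so that $|z_i|\le z^*$.

At the start of a block, $u_f-u_{f-1}-X_f=y+\delta_fz_{f-1}-u_{f-1}\in[0,\delta]$. At every other step,
$$u_i-u_{i-1}-X_i=(\delta_i-\delta_{i-1})(z_{i-1}+z^*)\in[\,0,\;2z^*(\delta_i-\delta_{i-1})\,].$$
By (3), the total is at most
$$\delta\lceil m/b\rceil+2z^*\delta^2/H=\delta\lceil m/b\rceil+12\delta\lceil\sqrt{b\Lambda}\rceil=O(\delta n^{1/3}\sqrt\Lambda).$$

Let $G_i$ consist of all values of $u_i$ in (4) with $y\in D\mathbb Z$, $z_i\in\mathbb Z-\sum_{j=f}^iq_jp_j$ and $|z_i|\le z^*$. Since $|\delta_iz_i|\le6D$, an interval of length $\delta$ receives points from at most $14$ values of $y$. Each of these contributes at most $3$ points. □

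### 5.3 Confining the Partial Sums

The sets $G_i$ are infinite. To truncate them, we show that after removing a few weights the partial sums lie in a small set with high probability.

**Lemma 6.** *Suppose that some closed interval of length $1$ contains $S$ with probability at least $\varepsilon\ge n^{-A}$. Then there is an index set $E$ with $\sum_{i\in E}p_i\le n^{1/3}$ and the following properties.*

*(i) For each index set $I$ disjoint from $E$, some union of $(\log n)^{O(1)}/\varepsilon$ unit intervals contains $\sum_{i\in I}a_iB_i$ with probability $1-O(\exp(-\Lambda))$.*

*(ii) The numbers $|a_i|\ge1$ with $i\notin E$ lie in $O(\log n)$ ranges of the form $[2^j,2^{j+1})$.*

*Proof.* Write $|\Gamma|$ for Lebesgue measure and $\operatorname{avg}_\Gamma$ for the average over $\xi\in\Gamma$. We use the following fact twice.

(∗) If $\Gamma\subset[-1,1]$ has positive measure, $\psi$ is real and measurable, and $F(x)=\operatorname{avg}_\Gamma e(\xi x-\psi(\xi))$, then $\{x:|F(x)|\ge1/2\}$ is covered by $O(1/|\Gamma|)$ unit intervals.

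Indeed, $\int|F|^2=1/|\Gamma|$ by Plancherel. Since $F$ is $2\pi$-Lipschitz, each interval $[z,z+1]$, $z\in\mathbb Z$, that meets the set contributes $\Omega(1)$ to this integral.

*Step 1: level sets.* Let $N(\xi)=(\sum_ip_i\|\xi a_i\|^2)^{1/2}$. For integers $\nu\ge1$, let
$$\Gamma_\nu=\{\xi:|\xi|\le\nu,\ N(\xi)\le\nu\sqrt\Lambda\}.$$
These sets are compact and contain $0$. As $N$ is subadditive, $\Gamma_\nu+\Gamma_{\nu'}\subset\Gamma_{\nu+\nu'}$.

The function $\varphi(\xi)=\mathbb E\,e(\xi S)$ satisfies $|\varphi|\le\exp(-4N^2)$. If $x_0$ is the center of the given interval, then
$$\int_{-1}^1|\varphi|\ \ge\ \int_{-1}^1(1-|\xi|)\,e(-\xi x_0)\,\varphi(\xi)\,d\xi\ =\ \mathbb E\Big(\frac{\sin\pi(S-x_0)}{\pi(S-x_0)}\Big)^2\ \ge\ \frac{2\varepsilon}5 .$$
On $[-1,1]\setminus\Gamma_1$ we have $|\varphi|\le\varepsilon/10$. Hence $\varepsilon/5\le|\Gamma_\nu|\le2\nu$ for all $\nu$.

There are $\Omega(\log n)$ powers of two $\nu$ in $[n^{1/16},n^{1/8}]$, and the product of their ratios $|\Gamma_{2\nu}|/|\Gamma_\nu|$ is at most $n^{A+1}$. We fix one whose ratio is at most a constant $K$.

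*Step 2: the exceptional set.* Put $\omega_i=\operatorname{avg}_{\Gamma_{2\nu}}\|\xi a_i\|^2$. Let $E$ be any set that contains all $i$ with $\omega_i>1/(400K)$ and no $i$ with $\omega_i<1/(800K)$. Since $\sum_ip_i\omega_i\le4\nu^2\Lambda$, we get $\sum_{i\in E}p_i=O(\nu^2\Lambda)\le n^{1/3}$.

Let $i\notin E$ and $\xi\in\Gamma_\nu$. Average the inequality $\|\xi a_i\|^2\le2\|(\xi+\zeta)a_i\|^2+2\|\zeta a_i\|^2$ over $\zeta\in\Gamma_\nu$. Both $\xi+\Gamma_\nu$ and $\Gamma_\nu$ lie in $\Gamma_{2\nu}$, so $\|\xi a_i\|^2\le4K\omega_i\le1/100$.

Let $\theta_i(\xi)\in[-1/10,1/10]$ be the residue of $\xi a_i$ modulo $1$, and let $\theta=(\theta_i)_{i\notin E}$. This map is continuous on $\Gamma_\nu$. Whenever $\xi,\zeta,\xi+\zeta\in\Gamma_\nu$, it satisfies
$$\theta(\xi+\zeta)=\theta(\xi)+\theta(\zeta), \tag{5}$$
because the two sides differ by an integer vector with entries of size at most $3/10$.

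*Step 3: bounded dimension.* Let $r$ be the dimension of the span of $\theta(\Gamma_1)$. Choose $\xi_1,\dots,\xi_r\in\Gamma_1$ whose images span a parallelepiped of maximum volume. By Cramer's rule, every $\xi\in\Gamma_1$ has
$$\theta(\xi)=\sum_jc_j(\xi)\theta(\xi_j),\qquad|c_j(\xi)|\le1.$$
Consider the translates $\Gamma_1+3\sum_jm_j\xi_j$, for nonnegative integers $m_j$ with $3\sum_jm_j\le\nu-1$. They lie in $\Gamma_\nu$. They are disjoint, since by (5) the $j$-th coordinate of $\theta$ on such a translate is within $1$ of $3m_j$. Therefore
$$\binom{\lfloor(\nu-1)/3\rfloor+r}{r}\le\frac{10\nu}\varepsilon\le n^{A+1}.$$
As $\nu\ge n^{1/16}$, this forces $r=O(1)$.

*Step 4: proof of (i).* Let $R=\sum_{i\in I}a_iB_i$ and $Y_j=\sum_{i\in I}\theta_i(\xi_j)(B_i-p_i)$. The variance of $Y_j$ is at most $N(\xi_j)^2\le\Lambda$. By Bernstein's inequality, all $|Y_j|\le2\Lambda$ except with probability $2r\exp(-\Lambda)$.

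Cut $[-1,1]^r$ into $O(\Lambda^r)$ cubes of side at most $1/(12r\Lambda)$. For one of these cubes, the set $\Gamma$ of $\xi\in\Gamma_1$ with $c(\xi)$ in the cube has measure $\Omega(\varepsilon/\Lambda^r)$. (If $r=0$, take $\Gamma=\Gamma_1$.) With $\psi(\xi)=\sum_{i\in I}p_i\theta_i(\xi)$ we have
$$\xi R-\psi(\xi)\equiv\sum_jc_j(\xi)Y_j\pmod1 .$$
When all $|Y_j|\le2\Lambda$, the right-hand side varies by at most $1/6$ over $\Gamma$. Then $|F(R)|\ge1/2$, and (∗) gives (i).

*Step 5: proof of (ii).* For $\xi\in\Gamma_1$ and $i\notin E$, (5) gives $|\theta_i(\xi)|=|\theta_i(\nu\xi)|/\nu\le1/(10\nu)$. So every sum $x$ of at most $\nu$ such numbers $a_i$ has $\|\xi x\|\le1/10$ on $\Gamma_1$. By (∗) with $\psi=0$, all these sums lie in $O(1/\varepsilon)$ unit intervals.

Suppose that $3h$ of the ranges in (ii) are occupied, where $h\le\nu$. We can then pick $h$ of the $a_i$, each of size at least $1$ and more than four times the size of the previous one. Their $2^h$ subset sums are at least $2/3$ apart, so $2^h=O(1/\varepsilon)$. As $\nu$ is much larger than $\log n$, (ii) follows. □

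### 5.4 Assembling the Diagram

*Proof of Theorem 3.* It suffices to obtain gap $5\varepsilon$, as we can then rescale $\varepsilon$ and increase $A$ by one.

We first choose a scale $s>0$ such that some closed interval of length $s$ contains $S$ with probability at least $\varepsilon$, and
$$\Pr(t-s<S\le t)\le3\varepsilon. \tag{6}$$
Let $s_0$ be the least length of a closed interval of probability at least $\varepsilon$. If $s_0>0$, take $s=s_0$. Then (6) holds for every $t$, because $S$ has finite support. If $s_0=0$, take $s$ to be half the least distance between values of $S$. We can then move $t$, without changing the event $S\le t$, so that $(t-s,t]$ contains no value of $S$. Rescale so that $s=1$, and let $E$ be given by Lemma 6.

*The order.* Center the weights outside $E$, absorbing their means into $t$. Group them into classes $H\le|a_i|<2H$, where $H$ is an integer power of two. For a small constant $c>0$, put
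$$\delta=c\,n^{-1/3}\Lambda^{-3/2},\qquad\delta_H=\min(\delta,H).$$
List the classes by increasing $H$, and order each class by Lemma 5 with spacing $\delta_H$. These weights occupy positions $1,\dots,m$, and the weights in $E$ follow. This order depends neither on $t$ nor on the signs of the $a_i$, so it also serves for relaxed diagrams.

*The overestimate.* Apply Lemma 5 to the classes in turn, starting from $u_0=0$. The classes with $H<\delta$ have $\sum\delta_H\le2\delta$. There are $O(\log n)$ nonempty classes with $\delta\le H<1$, and $O(\log n)$ with $H\ge1$ by Lemma 6(ii). The total overestimate is therefore $O(\delta\,n^{1/3}\Lambda^{3/2})$, which is at most $1$ for small $c$. Thus, except with probability $O(n\exp(-\Lambda))$,
$$S_i\le u_i\le S_i+1\qquad\text{for all }i\le m. \tag{7}$$

*The layers.* Let $i\le m$ belong to class $H$.

If $H<\delta$, all classes so far contribute $u_i-S_i=O(Hn^{1/3}\sqrt\Lambda)$. By Hoeffding's inequality, $|S_i|\le2H\sqrt{n\Lambda}$ except with probability $2\exp(-2\Lambda)$. So $u_i$ lies in a fixed interval of length $O(H\sqrt{n\Lambda})$. We let $Q_i$ be the $O(\sqrt{n\Lambda})$ points of $G_i$ in that interval.

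If $H\ge\delta$, then by (7) and Lemma 6(i), $u_i$ lies in a fixed union of $(\log n)^{O(1)}/\varepsilon$ intervals of length $2$, except with probability $O(\exp(-\Lambda))$. We let $Q_i$ be the points of $G_i$ in that union. There are $n^{1/3}(\log n)^{O(1)}/\varepsilon$ of them.

For $i>m$ we take $Q_i$ from Lemma 4. These sets have size $O(n^{1/3}/\varepsilon)$.

*The gap.* Call a scenario *typical* if none of the exceptions above occurs. A scenario is atypical with probability $O(n\exp(-\Lambda))\le\varepsilon$. In a typical scenario, Lemma 1 and (7) give $V_m\le S_m+1$. By Lemma 4 and (6),
$$\Pr(V_n\le t)\ \ge\ \Pr(S\le t-1)-2\varepsilon\ \ge\ \Pr(S\le t)-5\varepsilon. \qquad\square$$

## 6 Computing the Diagrams

**Theorem 4.** *For fixed $A$ and rational data, a randomized polynomial-time algorithm outputs an order, a restricted diagram and a relaxed diagram in that order. With probability at least $2/3$, they satisfy the bounds of Theorem 3.*

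*Proof.* By Lemma 1, a rounding diagram is restricted however its sets are chosen. So sampling can affect only the width and the gap. It again suffices to obtain gap $O(\varepsilon)$, and we may assume $\varepsilon<1/3$. Four objects in Section 5 need to be estimated, and polynomially many samples make each step fail with probability $o(1)$.

*The scale.* By the Dvoretzky–Kiefer–Wolfowitz inequality, samples of $S$ estimate all interval probabilities within $\varepsilon$. Let $s$ be the least length of a closed interval with empirical probability at least $2\varepsilon$. If $s>0$, it has both required properties. Otherwise, let $d$ be a common denominator of the realizations, take $s=1/(2d)$, and replace $t$ by $\lfloor dt\rfloor/d+s$.

*The set $E$.* Membership in $\Gamma_\nu$ is a rational comparison, and $\Gamma_\nu$ has density at least $\varepsilon/(10\nu)$ in $[-\nu,\nu]$. Uniform sampling therefore estimates each $|\Gamma_\nu|$ within a factor $\sqrt2$, and each $\omega_i$ within any fixed additive error. This suffices for Steps 1 and 2 of Lemma 6, after multiplying $K$ by $4$. Samples of polynomial bit length are enough, since $N^2$ is piecewise quadratic with at most exponentially many pieces.

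*The first $m$ layers.* Take $\delta$ rational. Run the recursion (4) on $M'=n^{2A+3}$ sampled scenarios, and use the observed values of $u_i$ as layer $i$. With probability $1-o(1)$ all samples are typical. The observed values then lie in the set $Q_i$ of Section 5.4, which has at most $n^{A+1}$ elements.

If $u_i$ takes the value $x\in Q_i$ with probability $\pi_x$, the expected probability mass of the unobserved values in $Q_i$ is
$$\sum_{x\in Q_i}\pi_x(1-\pi_x)^{M'}\le|Q_i|/M'\le n^{-A-2}.$$
By Markov's inequality, the total over all layers is at most $\varepsilon$ with probability $1-o(1)$.

*The remaining layers.* In Lemma 4, use empirical quantiles of $T_h$, computed from an empirical distribution that is accurate within $1/M$ on all intervals. This at most doubles the loss in that lemma. □

## 7 Conclusion and Future Work

We have determined, up to polylogarithmic factors, how many states per layer a sound policy diagram needs in the worst case for independent two-point weights and $n^{-A}\le\varepsilon\le\varepsilon_0$. The answer is $n/\varepsilon$ in a prescribed order, and $\sqrt n+n^{1/3}/\varepsilon$ in the best order. Following the order of the search, as in [3], can thus cost a factor of about $\sqrt n$ in width for constant $\varepsilon$, and about $n^{2/3}$ for $\varepsilon\le n^{-1/6}$. The results apply to any chance constraint that sums one independent weight per variable, including the weighted cardinality constraint.

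Our bounds are asymptotic, with large constants, and we have not evaluated the construction experimentally. For $k\ge3$ realizations, the optimal width remains open between Theorem 2(b) and $O(n/\varepsilon)$. It is also open whether a diagram can be narrower when the choice of the next weight may depend on the current node.
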